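# Hierarchical Retrieval: A Sharp Horizon for Softmax-Trained Dual Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual encoders (DEs) trained for hierarchical retrieval (HR) tend to find the nearby ancestors of a query and miss the remote ones. This *lost-in-the-long-distance* phenomenon has been observed in experiments and associated with a small embedding dimension. We ask how far up a hierarchy a DE sees when the dimension is ample and the in-batch softmax loss is minimized exactly. For unit-norm embeddings on a perfect tree of depth $h$ and width $W$, we prove that there is a sharp *horizon*: closer ancestors are retrieved and farther ones are lost. We compute the horizon, including its leading constant, from a ratio of Bessel functions. The loss can be fitted once the inverse temperature exceeds $h\ln W$ by a constant factor, but the DE then sees only $\Theta(\sqrt h)$ levels and its recall tends to zero. Recall reaches one at inverse temperature $\sqrt{(W-1)/(W+1)}\,h^{3/2}\ln W$. Neither extra dimensions nor rebalanced sampling moves the horizon. Correcting for the sampling bias of the negatives removes it at inverse temperature $O(h\ln W)$.

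## 1 Introduction

A **Dual Encoder (DE)** maps queries and documents to vectors and ranks documents by inner product. In **Hierarchical Retrieval (HR)**, introduced by You et al. (2025), the documents form a hierarchy and a query should retrieve its own node together with every ancestor.

Good embeddings for HR are known to exist. On a tree, three dimensions are enough (Gokhale et al., 2026). Learned embeddings are less well understood. You et al. found that softmax training succeeds on small trees when the dimension is large. At lower dimensions, recall falls with the distance from the query to the ancestor, and upsampling distant pairs does not repair it. They named this *lost-in-the-long-distance*.

**Why would training lose an ancestor?** With in-batch negatives, the softmax loss discounts a document by how often it is sampled. Each step toward the root makes a document about $W$ times more frequent, so the preferred score of an ancestor drops by about $\ln W$ per step. An irrelevant cousin of the query is rarely sampled, and it can outscore a remote ancestor at almost no cost in loss.

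With unbounded scores, training can still push every cousin down. With unit-norm embeddings and a fixed temperature, the levels of the tree must share a limited supply of vector length. This suggests a question that does not involve the dimension:

> *Q1: How **far** up the hierarchy does a perfectly trained Dual Encoder see?*

We show that the answer is a sharp and explicit distance. That raises a second question:

> *Q2: Which changes to training let it see **farther**?*

Our contributions are the following.

- **Trained Dual Encoders have a sharp horizon.** On deep perfect trees, we determine which ancestors are retrieved by every global minimizer of the loss. The result holds in every dimension above a polylogarithm of the number of documents (Section 3).
- **Fitting the loss and solving HR have different thresholds.** The two inverse temperatures differ by a factor of order $\sqrt h$. Between them the excess loss vanishes, while recall is asymptotically linear in the inverse temperature (Section 3).
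- **Correcting the negatives helps, and rebalancing the positives does not.** Rebalanced sampling leaves even the leading constant of the horizon unchanged. The standard logQ correction gives full recall within a constant factor of the lower threshold (Section 4).

### 1.1 Related Work

**Existence of embeddings.** Guo et al. (2019) and You et al. (2025) give dimension bounds that are logarithmic in the number of documents. Gokhale et al. (2026) treat trees and hierarchies of small treewidth. Weller et al. (2025) and Bangachev et al. (2026) relate dimension to margin, and the latter show that the softmax loss can be worse than the sigmoid loss at finding exact embeddings. Wikum et al. (2026) show that a query encoder can be computationally hard to learn even when a good one exists. In our setting a perfect encoder exists and optimization is exact, so the failure comes from the objective.

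**Minimizers of softmax losses.** Unconstrained contrastive learning recovers pointwise mutual information (Levy and Goldberg, 2014; van den Oord et al., 2018) and is consistent for ranking (Li et al., 2026). Its bias against frequent documents is well known, as is the logQ correction (Bengio and Senécal, 2008; Yi et al., 2019).

Our proofs borrow three further ideas. Zhao et al. (2024) split logits into a part that fits the positive probabilities and a part that creates a margin. Simplex configurations are familiar from neural collapse (Papyan et al., 2020). We measure score matrices in the factorization norm, following Linial et al. (2007).

## 2 Problem Setup

**Hierarchical Retrieval (HR).** We use the perfect trees of You et al. The root is at level $0$, the leaves are at level $h$, and each internal node has $W\ge2$ children. The $m$ non-root nodes serve as both queries and documents.

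Write $|q|$ for the level of $q$, $q_\ell$ for its ancestor at level $\ell$, and $a(q,x)$ for the level of the lowest common ancestor of $q$ and $x$. The relevant set is $S(q)=\{q_1,\dots,q_{|q|}\}$, and $q_\ell$ is at *distance* $|q|-\ell$ from $q$. A relevant document is *retrieved* if it is among the $|S(q)|$ highest-scoring documents. Put
$$\lambda=\ln W,\qquad \theta=\frac{W-1}{W+1}.$$

A training pair consists of a uniformly random query $q$ and the document $q_\ell$, where $\ell$ is drawn with probability $\pi_{k\ell}$ when $|q|=k$.

**Definition 2.1 (Admissible sampling).** The sampling is *$K$-admissible* if $\pi_{k\ell}\ge h^{-K}$ for all $\ell\le k$, and $|\ln(\pi_{k+1,\ell}/\pi_{k\ell})|\le K/(k-\ell)$ for all $\ell<k<h$.

*Regular sampling*, $\pi_{k\ell}=1/k$, is admissible. *Recall* is the probability that the document of a regularly sampled pair is retrieved.

**Dual Encoders (DEs).** A lookup-table DE assigns unit vectors $\mathbf q,\mathbf x\in\mathbb R^d$ to each query and each document. Its scores are $s(q,x)=\beta\langle\mathbf q,\mathbf x\rangle$, where $\beta$ is the *inverse temperature*.

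Let $P$ be the distribution of the document in a training pair. As the training set grows, the softmax loss of You et al. becomes, up to an additive constant,
$$\mathcal L(s)=\mathbb E_{(q,x)}\Big[-s(q,x)+\ln\sum_{x'}P(x')\,e^{s(q,x')}\Big].\tag{1}$$
The *excess loss* $\mathcal E(s)$ is $\mathcal L(s)$ minus the infimum of $\mathcal L$ over all real score matrices.

## 3 The Geometry of Trained Dual Encoders

We begin with an informal example. Consider the scores
$$s(q,x)=\lambda\, a(q,x)+g\,\mathbf 1[x\in S(q)].$$
They give the ancestors roughly the values that the loss prefers, and the softmax mass on irrelevant documents is exponentially small in $g$. For a leaf query, close cousins score about $h\lambda$, while the ancestor at distance $t$ scores $(h-t)\lambda+g$. Ancestors beyond distance $g/\lambda$ are therefore lost.

Algorithm 1 realizes scores of this kind economically. Queries spend squared length $w_j$ on level $j$, and a level-$\ell$ ancestor collects score $c_{\ell j}$ from that level.

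> **Algorithm 1.** Embeddings from a profile
>
> 1. **Input:** weights $w_0,\dots,w_h\ge0$ and rows $(c_{\ell0},\dots,c_{\ell\ell})$ for $1\le\ell\le h$.
> 2. Assign a unit vector $e_u$ to each node $u$. Each family of $W$ siblings forms a regular simplex, with pairwise inner products $-1/(W-1)$. Different families, and the root, use orthogonal subspaces.
> 3. Set $F(q)=\sum_{j=0}^{|q|}\sqrt{w_j}\,e_{q_j}$ and $\Phi(x)=\sum_{j=0}^{|x|}(c_{|x|j}/\sqrt{w_j})\,e_{x_j}$, with $0/0=0$.
> 4. **Output:** query vectors $F(q)$ and document vectors $\Phi(x)$.

Let $(h\lambda)^2V(\xi)$ be the total weight on the top $\xi h$ levels, and write $g=y\lambda\sqrt{h/\theta}$. A unit-length document at level $\xi h$ spends a share $\xi^2/V$ of its squared length on reaching its preferred score. It spends a share $y^2/V'$ on beating its close relatives by $g$. Using all of its length, and all of the query budget $\beta^2$, gives
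$$\frac{\xi^2}{V(\xi)}+\frac{y^2}{V'(\xi)}=1,\qquad V(0)=0,\qquad V(1)=\rho^2,\qquad\text{where }\rho=\frac{\beta}{h\ln W}.\tag{2}$$
This equation is solved by the modified Bessel functions $I_0$ and $I_1$. For $\rho>1$, define $y>0$ and the **horizon** $t^*$ by
$$\frac{I_1(2\rho/y^2)}{I_0(2\rho/y^2)}=\frac1\rho,\qquad t^*=y\,\sqrt{\frac{W+1}{W-1}\,h}.\tag{3}$$
Appendix A.3 shows that $\rho^2-1\le y^2\le\rho^2$. Our main theorem says that this calculation describes every minimizer.

**Theorem 3.1.** *Fix $W\ge2$, $K\ge1$, $\rho_0>1$ and $\epsilon\in(0,1)$, and let $h\to\infty$. Assume that the sampling is $K$-admissible, that $\rho_0\le\rho\le K\sqrt h$, and that $d\ge h^5$. Then every global minimizer of (1) over $d$-dimensional DEs has excess loss $W^{-(1+o(1))t^*}$. Moreover, the following hold for all but an $o(1)$ fraction of the queries.*

- ***Case 1:** Every ancestor at distance at most $(1-\epsilon)t^*$ outscores all irrelevant documents, and so is retrieved.*
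- ***Case 2:** Every ancestor at distance at least $(1+\epsilon)t^*$ is outscored by at least $h$ irrelevant documents, and so is not retrieved.*

*The $o(1)$ terms are uniform in the sampling, $\beta$, $d$ and the minimizer.*

Since $h\ln W=\ln m-O(1)$, the required dimension is polylogarithmic in $m$. The assumption $\rho>1$ is natural: for fixed $\rho<1$ and regular sampling, every DE has excess loss $\Omega(h)$ (Appendix A.1).

Almost all queries lie at level $h-o(h)$, and $|y-\rho|\le1$. Theorem 3.1 therefore gives
$$\text{recall}=\min\Big\{1,\frac{\beta}{\beta_c}\Big\}+o(1),\qquad \beta_c=\sqrt{\frac{W-1}{W+1}}\;h^{3/2}\ln W.\tag{4}$$
For example, at $\beta=10\ln m$ the excess loss is $e^{-\Theta(\sqrt h)}$, yet recall tends to zero.

**Comparing Theorem 3.1 with Prior Work.** The construction of Gokhale et al. (2026) gives a DE with perfect recall at every $\beta$, since rescaling scores does not change a ranking. Theorem 3.1 shows that training does not select any such DE when $\rho\ge\rho_0$ and $\beta\le(1-\epsilon)\beta_c$.

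Li et al. (2026) bound an AUC-type ranking regret by $O(\sqrt{\mathcal E})$. Case 1 follows from an argument of that kind once the optimal loss is known. An upper bound on regret cannot give Case 2, which says that minimizers do fail and locates the failure. In particular, a vanishing AUC-type regret is compatible with vanishing recall.

## 4 Improving Dual Encoders beyond the Horizon

**Rebalanced sampling leaves the horizon in place.** On WordNet, You et al. mix regular sampling with sampling proportional to distance. On a tree this is
$$\pi_{k\ell}=\frac pk+(1-p)\frac{2(k-\ell)}{k(k-1)}\quad(k\ge2),\qquad \pi_{11}=1.$$
For $\ell<k$, increasing $k$ by one changes the logarithm of each summand by at most $2/(k-\ell)$. So for any fixed $p>0$ and large $h$, the sampling is $2$-admissible, and it has the same horizon as regular sampling.

**A larger inverse temperature moves it.** For large $\rho$, the horizon is nearly proportional to $\beta$. The WordNet finetuning stage of You et al. raises their temperature parameter from $20$ to $500$. Their displayed loss divides by this parameter. If it is instead read as the multiplier $\beta$ of a cosine, (4) suggests one reason that the stage helps.

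Under that reading, a binary tree with $\beta=20$ has $t^*\approx16$ at $h=9$, the deepest tree they solved, and $t^*\approx9$ at $h=20$. These figures are only indicative, because the theorem is asymptotic.

**Correcting the negatives removes it.** The logQ correction subtracts $\ln P(x)$ from each logit during training and ranks by the uncorrected scores. Up to a constant, it deletes the factor $P(x')$ from (1).

**Theorem 4.1.** *Under the assumptions of Theorem 3.1 with $\rho_0>3/2$, every global minimizer of the corrected loss retrieves all of $S(q)$ for all but an $o(1)$ fraction of the queries.*

Thus at $\beta=2\ln m$, with the same data and dimension, recall tends to zero without the correction and to one with it.

## 5 Conclusion

We showed that lost-in-the-long-distance occurs at the exact optimum of the in-batch softmax loss, however large the dimension, and we computed the distance at which it begins. The cause is the combination of bounded scores and frequency-weighted negatives.

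Our results concern the population loss on deep perfect trees. They do not cover the additional loss of recall in very low dimensions, finite mini-batches, or the dynamics of finetuning with early stopping.

## Appendix A. Proof of Theorem 3.1

Sections A.1–A.3 reduce DEs to profiles and determine the optimal loss. Section A.4 deduces the two cases from a lemma stating that a minimizer wastes no length near the leaves. Section A.5 proves that lemma.

Throughout, $h$ is large. Constants $c,C>0$ and implied constants depend only on $W,K,\rho_0$, and $\tilde O$ hides powers of $\ln h$. Put
$$g=\lambda t^*,\qquad \delta=\frac{\ln h}{\sqrt h},\qquad L=\lceil\log_W 4h\rceil,\qquad \kappa_i=(1-1/W)W^{-i}\quad(i\ge0).$$
Then $\sum_{i<n}\kappa_i=1-W^{-n}$ and $\sum_{i<n}\kappa_i^2=\theta(1-W^{-2n})$. Since $y=\Theta(\rho)$, we have
$$g=\Theta(\rho\sqrt h)=O(h),\qquad \beta=\Theta(g\sqrt h),\qquad \ln h=O(\delta g).$$

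The fraction of queries at level $k$ is $\mu_k=W^k/m\in[\frac12W^{k-h},W^{k-h}]$. A document at level $\ell$ has $P(x)=W^{-\ell}\bar\pi_\ell$, where $\bar\pi_\ell=\sum_{k\ge\ell}\mu_k\pi_{k\ell}\ge h^{-K}/2$ and $\sum_\ell\bar\pi_\ell=1$. Let $\phi_{k\ell}=\ln(\pi_{k\ell}/\bar\pi_\ell)=O(\ln h)$.

For a query $q$ at level $k$, define
$$Z_q=\ln\sum_xP(x)e^{s(q,x)},\qquad \hat P_q(x)=P(x)e^{s(q,x)-Z_q},$$
$$D_{q\ell}=\ln\frac{\hat P_q(q_\ell)}{\pi_{k\ell}}=s(q,q_\ell)-Z_q-\ell\lambda-\phi_{k\ell}.$$
The excess loss is the mean over queries of $\mathrm{KL}_q=-\sum_\ell\pi_{k\ell}D_{q\ell}$. Write $\mathcal E_k$ for the mean over level $k$. We use two facts:
$$\mathrm{KL}_q=\sum_{\ell\le k}\pi_{k\ell}\big(e^{D_{q\ell}}-1-D_{q\ell}\big)+\sum_{x\notin S(q)}\hat P_q(x),\tag{A.1}$$
$$\mathrm{KL}_q\ge\sum_{\ell\le k}\pi_{k\ell}\ln\sum_{|x|=\ell}e^{s(q,x)-s(q,q_\ell)}.\tag{A.2}$$
The first holds because $\hat P_q$ sums to one, and all its terms are nonnegative. The second is the chain rule for relative entropy, conditioning on the level of the document.

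### A.1 From encoders to profiles and back

The *factorization norm* $\|s\|$ is the least value of $\max_q\|F(q)\|\cdot\max_x\|\Phi(x)\|$ over all factorizations $s(q,x)=\langle F(q),\Phi(x)\rangle$. A DE has $\|s\|\le\beta$. Indicator vectors of nodes, paths and levels give
$$\|\mathbf 1[x\in S(q)]\|\le\sqrt h,\qquad\|a(q,x)\|\le h,\qquad\|b(q,|x|)\|\le\max_q\Big(\sum_\ell b(q,\ell)^2\Big)^{1/2}.\tag{A.3}$$

A *profile of depth $k$* consists of weights $w_0,\dots,w_k\ge0$ and rows $(c_{\ell j})_{0\le j\le\ell}$ for $1\le\ell\le k$, such that each row has *load* $\sum_jc_{\ell j}^2/w_j\le1$. Its *cost* is $\sum_jw_j$. For $0\le a<\ell$, set
$$\sigma_\ell=\sum_jc_{\ell j},\qquad\Gamma_\ell(a)=\sum_{j>a}c_{\ell j}+\frac{c_{\ell,a+1}}{W-1},\qquad R_\ell=\sum_{a<\ell}(W-1)W^{\ell-a-1}e^{-\Gamma_\ell(a)}.$$

Row $\ell$ has *clearance* $G\ge0$ if $\Gamma_\ell(a)\ge G+(\ell-a)\lambda$ for all $a<\ell$. Clearance $G$ implies $R_\ell\le he^{-G}$, and it is implied by $R_\ell\le e^{-G}/2$.

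The tail sums $T_i=\sum_{j>\ell-i}c_{\ell j}$ satisfy $T_i=(1-1/W)\Gamma_\ell(\ell-i)+T_{i-1}/W$. By induction, clearance $G$ gives
$$T_i\ge G(1-W^{-i})+(i-1)\lambda\qquad(1\le i\le\ell).\tag{A.4}$$
In particular, the partial sums of the sequence $(c_{\ell,\ell-i}-G\kappa_i)_{0\le i<\ell}$ are nonnegative. Summation by parts against the decreasing sequence $\kappa_i$, and the case $i=1$ of (A.4), yield
$$\sum_{i<n}\kappa_ic_{\ell,\ell-i}\ge\theta G(1-W^{-2n})\quad(n\le\ell),\qquad w_\ell\ge c_{\ell\ell}^2\ge G^2/4.\tag{A.5}$$

**Lemma A.1.** *Let $\|s\|\le b$ and $1\le k\le h$. There is a profile of depth $k$ and cost at most $b^2$ with the following properties.*

1. *If $q$ is uniform at level $k$, and $x$ is uniform among the level-$\ell$ nodes with $x_a=q_a$, where $0\le a\le\ell\le k$, then $\mathbb E\,s(q,x)=\sum_{j\le a}c_{\ell j}$.*
2. *$\mathcal E_k\ge\sum_\ell\pi_{k\ell}\ln(1+R_\ell)$. Hence every row has clearance $G\ge0$ whenever $\mathcal E_k\le h^{-K-1}e^{-G}$.*

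*Proof.* Factor $s$ with $\|F\|\le b$ and $\|\Phi\|\le1$. Reveal $q$ one level at a time. Let $\Delta_jF$ and $\Delta_j\Phi_\ell$ be the increments of the martingales $\mathbb E[F(q)\mid q_j]$ and $\mathbb E[\Phi(q_\ell)\mid q_j]$, where increment $0$ is the mean. Set
$$w_j=\mathbb E\|\Delta_jF\|^2,\qquad c_{\ell j}=\mathbb E\langle\Delta_jF,\Delta_j\Phi_\ell\rangle.$$
By Cauchy–Schwarz, $c_{\ell j}^2/w_j\le\mathbb E\|\Delta_j\Phi_\ell\|^2$. Orthogonality of increments then bounds the cost and the loads. It also gives the first property, since $q$ and $x$ are independent given $q_a$.

For $a<\ell$, the pair in the first property has $x_{a+1}=q_{a+1}$ with probability $1/W$. So the mean score over pairs with $a(q,x)=a$ exactly is
$$\sum_{j\le a}c_{\ell j}-\frac{c_{\ell,a+1}}{W-1}=\sigma_\ell-\Gamma_\ell(a).$$
Each query has $(W-1)W^{\ell-a-1}$ such documents. Apply Jensen's inequality to (A.2), first within each such class and then over $q$, using convexity of log-sum-exp. This gives the second property. ∎

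Jensen's inequality over the whole level also bounds the mean of the $\ell$-th logarithm in (A.2) below by $\ell\lambda-\sum_{j\ge1}c_{\ell j}\ge\ell\lambda-b$. This proves the remark about $\rho<1$ in Section 3.

Call $s$ *calibrated* if there are numbers $z_q$ with $s(q,q_\ell)=z_q+\ell\lambda+\phi_{|q|\ell}$ for all relevant pairs. The *leak* of $q$ is then $\sum_{x\notin S(q)}P(x)e^{s(q,x)-z_q}$, and $\mathcal N(s)$ denotes its mean over queries. Since $\mathrm{KL}_q=\ln(1+\text{leak})$, we have $\mathcal E(s)\le\mathcal N(s)$.

**Lemma A.2.** *Take a profile of depth $h$, a real $Z$, and numbers $G_k\ge0$ such that all rows $\ell>k$ have clearance $G_k$. Define*
$$b_{k\ell}=Z+\ell\lambda-\sigma_\ell+\begin{cases}\phi_{k\ell},&\ell\le k,\\-G_kW^{k-\ell},&\ell>k.\end{cases}$$
*With $F,\Phi$ from Algorithm 1, the matrix $s(q,x)=\langle F(q),\Phi(x)\rangle+b_{|q||x|}$ is calibrated. A level-$k$ query has leak at most $\sum_{\ell\le k}\pi_{k\ell}R_\ell+(h+W)e^{-G_k}$. Also, $\|F(q)\|^2=\sum_{j\le|q|}w_j$, and $\|\Phi(x)\|^2$ is the load of row $|x|$.*

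*Proof.* The lengths follow from orthogonality. Let $|q|=k$ and $|x|=\ell$. The inner product $\langle F(q),\Phi(x)\rangle$ equals

- $\sigma_\ell$, if $x\in S(q)$;
- $\sum_{j\le k}c_{\ell j}$, if $x$ is a proper descendant of $q$;
- $\sigma_\ell-\Gamma_\ell(a(q,x))$, otherwise.

So $s$ is calibrated with $z_q=Z$, and a level $\ell\le k$ leaks exactly $\pi_{k\ell}R_\ell$.

At a level $\ell>k$, the non-descendants leak at most $\bar\pi_\ell R_\ell\le\bar\pi_\ell he^{-G_k}$. By (A.4), each of the $W^{\ell-k}$ descendants scores at most $Z+(k+1)\lambda-G_k$. Together they leak at most $\bar\pi_\ell We^{-G_k}$. Summing over $\ell$ finishes the proof. ∎

### A.2 Dependence on the temperature and the dimension

Let $N(b)$ be the minimum of $\mathcal N(s)$ over calibrated $s$ with $\|s\|\le b$.

**Lemma A.3.** *For $u\ge0$, we have $N(b+u)\le e^{-u/\sqrt h}N(b)$. If $b\ge\frac{1+\rho_0}2h\lambda$, we also have $N(b+u)\ge e^{-Cu/\sqrt h}N(b)$.*

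*Proof.* For the first bound, add $(u/\sqrt h)\mathbf 1[x\in S(q)]$ to $s$ and use (A.3).

For the second, note that the calibrated matrices form an affine space on which $\ln\mathcal N$ is a log-sum-exp of affine functions. Hence $\ln N$ is convex. We bound it at two points.

The matrix $\lambda a(q,x)+\phi_{|q||x|}\mathbf 1[|x|\le|q|]$ is calibrated. By (A.3), its norm is at most $b_0=h\lambda+O(\sqrt h\ln h)$. At most $W^{\ell-a}$ nodes at level $\ell$ have $a(q,x)=a$, so
$$\sum_{|x|=\ell}W^{a(q,x)-\ell}\le h+1.\tag{A.6}$$
Its leak is thus at most $2(h+1)$, and $\ln N(b_0)\le O(\ln h)$.

By (A.5), a profile of depth $h$ and cost at most $b^2$ cannot have clearance $3b/\sqrt h$ in every row. Lemma A.1 and $\mathcal N\ge\mathcal E\ge\mathcal E_h/2$ then give $\ln N(b)\ge-3b/\sqrt h-O(\ln h)$.

Since $b-b_0=\Omega(b)$, the chord of $\ln N$ from $b_0$ to $b$ has slope at least $-C/\sqrt h$. By convexity, so does the chord from $b$ to $b+u$. ∎

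**Lemma A.4.** *Let $h^{-1/9}\le u\le1$ and $\|s\|\le\beta-3u\sqrt h$. For every $d\ge h^5$, some $d$-dimensional DE has scores equal to $s$ on relevant pairs and within $2u$ of $s$ elsewhere.*

*Proof.* Factor $s$ into $2m$ vectors of squared length at most $\|s\|$. By the Johnson–Lindenstrauss lemma (1984), a linear map into $O(\beta^2u^{-2}\ln m)=o(h^5)$ dimensions changes all their inner products and squared lengths by at most $u$.

Cancel the error on each pair $(q,q_\ell)$ by adding a term $b(q,|x|)$ with entries at most $u$ in absolute value. As in (A.3), this takes $h$ further coordinates and adds at most $u\sqrt h$ to each squared length.

All squared lengths are now at most $\beta$. Raise them to exactly $\beta$ using one coordinate reserved for queries and one for documents, and divide every vector by $\sqrt\beta$. ∎

Apply Lemma A.4 with $u=h^{-1/9}$ to a matrix attaining $N(\beta-3u\sqrt h)$. By Lemma A.3, the resulting DE has leak at most $e^{O(u)}N(\beta)$. So every global minimizer $s$ satisfies
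$$\|s\|\le\beta,\qquad\mathcal E(s)\le(1+h^{-1/10})N(\beta).\tag{A.7}$$
We use no other property of the minimizer.

### A.3 The optimal loss

We first solve (2). The function $A=I_1/I_0$ increases from $0$ to $1$ on $[0,\infty)$ and satisfies $A'(u)=1-A(u)/u-A(u)^2$. In particular, (3) determines $y$ uniquely. For $0\le u\le2\rho/y^2$, put
$$\xi=\tfrac12y^2uA(u),\qquad V=\big(\tfrac12y^2u\big)^2.$$
Then $d\xi/du=\frac12y^2u(1-A^2)$, and $(\xi,V)$ runs from $(0,0)$ to $(1,\rho^2)$. Also $\xi^2/V=A^2$ and $V'(\xi)=y^2/(1-A^2)$, so (2) holds.

The derivative $V'$ increases from $y^2$ to $y^2/(1-\rho^{-2})$ and has mean $\rho^2$. This gives $\rho^2-1\le y^2\le\rho^2$. The function $\xi^2/V$ is increasing with derivative at most $2\xi/V\le2/y^2$, so $y^2/V'$ is $O(1)$-Lipschitz.

Set $V_j=(h\lambda)^2V(j/h)$ and $v_j=V_j-V_{j-1}$. Then $V_h=\beta^2$, and both $v_j$ and $V_j/j$ increase with $j$. Since $\theta g^2=y^2h\lambda^2$, the mean value theorem gives
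$$1-\rho^{-2}\le\frac{\theta g^2}{v_\ell}\le1,\qquad\frac{\ell^2\lambda^2}{V_\ell}+\frac{\theta g^2}{v_\ell}=1+O(1/h),\qquad\frac{\theta g^2}{v_{\ell-i}}=\frac{\theta g^2}{v_\ell}+O(i/h).\tag{A.8}$$

The next lemma shows that these weights are nearly the cheapest possible.

**Lemma A.5.** *Suppose every row of a depth-$k$ profile has clearance $(1+\chi)g$, where $|\chi|\le1/4$. Then for $L\le n\le k$,*
$$\sum_{j=1}^nw_j\ge\tau(V_n-V_L),\qquad\text{where }\tau=1+2\min\{\chi,(1-\rho_0^{-2})\chi\}-C\delta.$$

*Proof.* Choose $\ell\in\{0,\dots,n\}$ minimizing $\sum_{j=1}^\ell w_j-\tau V_\ell$. If $\ell<L$, the minimum is at least $-\tau V_L$ and the claim follows.

Suppose $\ell\ge L$. By minimality, $\sum_{a<j\le\ell}(w_j-\tau v_j)\le0$ for every $0\le a<\ell$. The numbers
$$\gamma_j=\frac{\ell\lambda}{V_\ell}+\frac{g\,\kappa_{\ell-j}}{v_\ell}\qquad(1\le j\le\ell)$$
are positive and increasing. Cauchy–Schwarz, summation by parts, $v_j\le v_\ell$ and (A.8) give
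$$\Big(\sum_j\gamma_jc_{\ell j}\Big)^2\le\sum_j\gamma_j^2w_j\le\tau\sum_j\gamma_j^2v_j\le\tau\Big(\frac{\ell^2\lambda^2}{V_\ell}+\frac{2g\ell\lambda}{V_\ell}+\frac{\theta g^2}{v_\ell}\Big)=\tau\big(1+O(1/g)\big).$$
On the other hand, (A.4) gives $\sum_{j\ge1}c_{\ell j}\ge\ell\lambda$. Together with (A.5) and (A.8), this yields
$$\sum_j\gamma_jc_{\ell j}\ge\frac{\ell^2\lambda^2}{V_\ell}+(1+\chi)(1-W^{-2\ell})\frac{\theta g^2}{v_\ell}\ge1+\chi\frac{\theta g^2}{v_\ell}-O(1/h).$$
Hence $\tau\ge1+2\chi\theta g^2/v_\ell-O(\delta)$. This contradicts the definition of $\tau$ if $C$ is large enough. ∎

**Lemma A.6.** *Both $N(\beta)$ and the excess loss of a minimizer are $e^{-g+O(\delta g)}$.*

*Proof.* By (A.7), it suffices to bound $\mathcal E$ from below on $\{\|s\|\le\beta\}$ and $N(\beta)$ from above.

*Lower bound.* We have $V_L=O(Lg^2)=O(\delta\beta^2)$. Apply Lemma A.5 with $n=k=h$ and $\chi$ a large constant multiple of $\delta$. It shows that clearance $(1+\chi)g$ in all rows costs more than $\beta^2$. By Lemma A.1, $\mathcal E\ge\mathcal E_h/2\ge e^{-g-O(\delta g)}$.

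*Upper bound.* Take $w_0=c_{\ell0}=0$. For $j\ge1$, take
$$w_j=v_j,\qquad c_{\ell j}=\frac{\ell\lambda}{V_\ell}v_j+g\kappa_{\ell-j}.$$
The first summand contributes at least $\ell\lambda(1-V_a/V_\ell)\ge(\ell-a)\lambda$ to $\Gamma_\ell(a)$. The second contributes exactly $g$, because $\kappa_{i-1}/(W-1)=W^{-i}$. So every row has clearance $g$.

By (A.8), row $\ell$ has load at most
$$\frac{\ell^2\lambda^2}{V_\ell}+\frac{2g\ell\lambda}{V_\ell}+\sum_{i<\ell}\frac{g^2\kappa_i^2}{v_{\ell-i}}\le1+O(1/g).$$
Multiplying the weights by $1+O(1/g)$ therefore gives a profile.

Apply Lemma A.2 with $Z=G_k=g$. Since $\sigma_\ell=\ell\lambda+g(1-W^{-\ell})$, each vector $(b_{k\ell})_\ell$ has length $O(g+\sqrt h\ln h)=O(\delta\beta)$. By (A.3), we obtain a calibrated matrix of norm at most $\beta+O(\delta\beta)$ and leak at most $(2h+W)e^{-g}$. Lemma A.3 gives $N(\beta)\le e^{-g+O(\delta g)}$. ∎

### A.4 The two cases

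Fix a minimizer $s$. The levels $k<h-L$ hold at most a $1/h$ fraction of the queries, so let $k\ge h-L$. Then $\mathcal E_k\le\mathcal E/\mu_k=O(h\mathcal E)$. By Lemma A.6, there is $G=g-O(\delta g)$ with $\mathcal E_k\le h^{-K-3}e^{-G}$.

Call a level-$k$ query *good* if $\mathrm{KL}_q\le h^{-K-1}e^{-G}$. All but an $h^{-2}$ fraction are good. For a good query, (A.1) gives $|D_{q\ell}|\le1$ and bounds $\hat P_q$ on irrelevant documents. Thus
$$s(q,q_\ell)=Z_q+\ell\lambda+O(\ln h),\qquad s(q,x)\le Z_q+|x|\lambda-G\quad\text{for }x\notin S(q).\tag{A.9}$$

**Case 1.** For a good query, an ancestor at distance at most $(1-\epsilon)t^*$ scores at least $Z_q+h\lambda-(1-\epsilon)g-O(\ln h)$. This exceeds $Z_q+h\lambda-G$, as required.

**Case 2.** Take the depth-$k$ profile of $s$ from Lemma A.1. All its rows have clearance $G$. We examine a window of levels near the leaves. Define
$$r=\lceil\min\{2t^*,h/2\}\rceil=\Theta(g),\qquad J=\{k-r+1,\dots,k\},\qquad n=k-r-L,$$
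$$\omega=\sum_{j>n}w_j,\qquad\nu=\max_{\ell\in J}\sum_{j>n}\frac{c_{\ell j}^2}{w_j}\le1,\qquad\zeta_k=\max\Big\{0,\frac{\omega\nu}{r\theta g^2}-1\Big\}.$$
The number $\zeta_k$ measures how much length the window uses beyond what clearance $g$ requires.

For $0\le i<L$, let $\bar c_i=\frac1r\sum_{\ell\in J}c_{\ell,\ell-i}$. Cauchy–Schwarz gives $\bar c_i^2\le\frac{\omega}{r^2}\sum_{\ell\in J}c_{\ell,\ell-i}^2/w_{\ell-i}$, so $\sum_i\bar c_i^2\le\omega\nu/r$. By (A.5), $\sum_i\kappa_i\bar c_i\ge(1-O(\delta))\theta g$. Therefore
$$0\le\sum_{i<L}(\bar c_i-g\kappa_i)^2\le\frac{\omega\nu}r-(1-O(\delta))\theta g^2\le(\zeta_k+O(\delta))\theta g^2.\tag{A.10}$$

**Lemma A.7.** *The levels $k\ge h-L$ with $\zeta_k>(\ln h)^{-3/2}$ hold an $o(1)$ fraction of the queries.*

We prove this in A.5. Fix a level with $\zeta_k\le(\ln h)^{-3/2}$. By (A.10) and Cauchy–Schwarz,
$$\sum_{i<L}\bar c_i\le g+g\sqrt{L(\zeta_k+O(\delta))}=(1+o(1))g.$$

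Draw $q$ uniformly at level $k$, $\ell$ uniformly in $J$, and $x$ uniformly among the $W^L$ level-$\ell$ descendants of $q_{\ell-L}$. Let $X=s(q,q_\ell)-s(q,x)$. Lemma A.1 gives $\mathbb EX=\sum_{i<L}\bar c_i\le(1+o(1))g$.

If $q$ is good and $x\ne q_\ell$, then $X\ge(1-o(1))g$ by (A.9). The remaining event has probability at most $1/h$, and on it $X\ge-2\beta$, where $\beta/h=o(g)$. Hence $\mathbb E(g-X)^+=o(g)$, and so $\mathbb E(X-g)^+=o(g)$. By Markov's inequality, $X\le(1+\epsilon/3)g$ with probability $1-o(1)$.

For fixed $\epsilon$, the levels $\ell>k-\epsilon t^*/3$ make up at least a constant fraction of $J$. So all but an $o(1)$ fraction of the level-$k$ queries are good and have such a level $\ell$ at which at least half of the $W^L\ge4h$ documents satisfy $X\le(1+\epsilon/3)g$.

At least $h$ of these documents are irrelevant. By (A.9), each scores at least $Z_q+k\lambda-(1+2\epsilon/3)g-O(\ln h)$. An ancestor at distance at least $(1+\epsilon)t^*$ scores at most $Z_q+k\lambda-(1+\epsilon)g+O(\ln h)$, which is smaller. This proves Case 2.

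### A.5 Proof of Lemma A.7

Since $h-n\le r+2L$, Lemma A.5 and (A.8) give
$$\omega\le\beta^2-V_n+O(\delta\beta^2)\le\frac{(r+2L)\theta g^2}{1-\rho^{-2}}+O(\delta hg^2)=\Big(1+O\Big(\frac{\ln h}\rho\Big)\Big)r\theta g^2.\tag{A.11}$$
If $\rho\ge\ln^3h$, then $\zeta_k=O(\ln^{-2}h)$ for every $k\ge h-L$, and we are done.

Assume from now on that $\rho<\ln^3h$. Then $r=\lceil2t^*\rceil$, and $g$ and $r$ are both $\Omega(\sqrt h)$ and $\tilde O(\sqrt h)$. Also $\beta=\tilde O(h)$ and $\delta g=O(\ln^4h)$. By (A.10) and (A.11),
$$\omega\nu\ge(1+\zeta_k-O(\delta))r\theta g^2,\qquad\omega=\tilde O(h^{3/2}),\qquad1/\nu=O(\ln h).\tag{A.12}$$

Let $Z$ be the mean of $Z_q$ over level $k$. Jensen's inequality in (A.1) shows that the mean $\bar D$ of $D_{q\ell}$ satisfies $e^{\bar D}-1-\bar D\le e^{-G}$. Hence
$$\sigma_\ell=Z+\ell\lambda+\phi_{k\ell}+O(1/h).\tag{A.13}$$

We now build a competitor $s'$ for all query levels from the level-$k$ profile alone. It keeps the rows up to $n$ and rebuilds the others. Its leak will be about $\mathcal E_k$, and its norm will fall below $\beta$ unless $\zeta_k$ is small.

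**Step 1: a template for the new rows.** Let $\ell_0\in J$ attain $\nu$, and let $B=\lceil h^{3/4}\rceil$. Put
$$Y=\sum_{j>n-B}c_{\ell_0j}-(\ell_0-n)\lambda-G+2\lambda.$$
By (A.4), $Y\ge B\lambda$. Cauchy–Schwarz gives $\sum_{j>n}c_{\ell_0j}\le\sqrt\omega$, so $Y\le\sum_{n-B<j\le n}c_{\ell_0j}+\sqrt\omega$. We can therefore choose numbers
$$\hat c_j\in\big[\lambda,\ \lambda+|c_{\ell_0j}|+\sqrt\omega/B\big]\qquad(n-B<j\le n)$$
that sum to $Y$. Set $\hat c_j=c_{\ell_0j}$ for $j\le n-B$, and $\hat c_j=\lambda$ for $j>n$.

The entries $j\le n$ of row $\ell_0$ carry load at most $1-\nu$. The triangle inequality and $w_j\ge G^2/4$ give
$$\sum_{j\le n}\frac{\hat c_j^2}{w_j}\le\Big(\sqrt{1-\nu}+\Big(\lambda+\frac{\sqrt\omega}B\Big)\frac{2\sqrt B}G\Big)^2\le1-\nu+\tilde O(h^{-1/8}).\tag{A.14}$$

**Step 2: the new profile.** Let $G'=g+\ln^5h$ and $w'=(1+h^{-1/9})\theta g^2/\nu$. Keep the rows $\ell\le n$. For $0\le j\le h$ and $n<\ell\le h$, define
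$$w'_j=w_j\mathbf 1[j\le n]+w'\,\mathbf 1[j>n-L],\qquad c'_{\ell j}=\hat c_j+G'\kappa_{\ell-j}\mathbf 1[\ell-j<L]\quad(j\le\ell).$$

*Clearance.* The second summand of $c'_{\ell j}$ contributes at least $G'(1-W^{-L})\ge G'-1$ to each gap $\Gamma'_\ell(a)$. If $a\ge n-B$, the first summand contributes at least $(\ell-a)\lambda$, because $\hat c_j\ge\lambda$ for $j>n-B$. If $a<n-B$, it contributes
$$\Gamma_{\ell_0}(a)-G+(\ell-\ell_0+2)\lambda\ge(\ell-a)\lambda.$$
So the new rows have clearance $G'-1$.

*Totals.* By (A.13),
$$\sigma'_\ell=\sigma_{\ell_0}-G+(\ell-\ell_0+2)\lambda+G'(1-W^{-L})=Z+\ell\lambda+\tilde O(1).$$

*Loads.* The loads of the kept rows do not increase. A new row is the sum of $(\hat c_j)_{j\le n}$ and a vector supported on $j>n-L$. That vector has squared length at most
$$\big(\sqrt\theta\,G'+\lambda\sqrt{h-n}\big)^2=\big(1+\tilde O(h^{-1/4})\big)\theta g^2.$$
Use (A.14) and the inequality $(\alpha+\alpha')^2/(w+w')\le\alpha^2/w+\alpha'^2/w'$. Since $1/\nu=O(\ln h)$, the load is at most
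$$1-\nu+\frac{\nu}{1+h^{-1/9}}+\tilde O(h^{-1/8})\le1-h^{-1/8}.$$

*Cost.* By (A.12), the new cost is at most
$$\beta^2-\omega+(r+3L)w'\le\beta^2-\zeta_kr\theta g^2+\tilde O(h^{3/2-1/9}).\tag{A.15}$$

Let $s'$ be the matrix that Lemma A.2 builds from this profile and $Z$, taking $G_{k'}=G'-1$ for query levels $k'>n$ and $G_{k'}=0$ for $k'\le n$.

**Step 3: the leak of $s'$.** The levels $k'\le n$ hold at most a fraction $2W^{-r}\le2e^{-2g}$ of the queries. Lemma A.2 therefore gives
$$\mathcal N(s')\le\sum_{\ell\le n}\bar\pi_\ell R_\ell+O(he^{-G'}).$$
The last term is at most $N(\beta)/h$, by Lemma A.6.

For $\ell\le n$ and $k'\ge h-\ln^2h$, admissibility gives $\pi_{k'\ell}\le(1+\tilde O(h^{-1/2}))\pi_{k\ell}$. The other levels $k'$ hold an $o(h^{-K-1})$ fraction of the queries. Hence $\bar\pi_\ell\le(1+\tilde O(h^{-1/2}))\pi_{k\ell}$.

Finally, $R_\ell\le1/h$, so $R_\ell\le(1+1/h)\ln(1+R_\ell)$. Lemma A.1 now yields
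$$\mathcal N(s')\le(1+h^{-1/4})\,\mathcal E_k+N(\beta)/h.\tag{A.16}$$

**Step 4: the norm of $s'$.** Fix a query level $k'$ and put $M=h-\min\{k',n\}$. We claim that the biases of Lemma A.2 satisfy
$$\sum_{\ell>n}b_{k'\ell}^2=\tilde O(h),\qquad\sum_{\ell\le n}b_{k'\ell}^2=\tilde O(M).$$
For $\ell>n$, we have $|b_{k'\ell}|\le\tilde O(1)+G'W^{k'-\ell}\mathbf 1[\ell>k']$, which gives the first bound. For $\ell\le h-2M$, (A.13) and admissibility give
$$|b_{k'\ell}|\le|\ln(\pi_{k'\ell}/\pi_{k\ell})|+O(1/h)\le\frac{KM}{h-M-\ell}+O(1/h),$$
and these squares sum to $O(M)$. At most $2M$ levels $\ell\le n$ remain, and each has $b_{k'\ell}=O(\ln h)$. This proves the claim.

Realize the biases with one new coordinate per level. In coordinate $\ell$, a level-$\ell$ document has entry $\sqrt{\eta_\ell}$, other documents have entry $0$, and a level-$k'$ query has entry $b_{k'\ell}/\sqrt{\eta_\ell}$. Take $\eta_\ell=h^{-3/4}$ for $\ell\le n$ and $\eta_\ell=h^{-1/8}$ for $\ell>n$.

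Every document then has squared length at most $1+h^{-3/4}$. A level-$k'$ query has squared length at most
$$\sum_{j\le k'}w'_j+\tilde O\big(Mh^{3/4}+h^{9/8}\big).$$
Here $M=\tilde O(\sqrt h)+(n-k')^+$. If $k'<n$, the unused weights $w'_{k'+1},\dots,w'_n$ total at least $(n-k')G^2/4=\Omega((n-k')h)$, which absorbs the contribution of $(n-k')^+$. So every query has squared length at most the new cost plus $\tilde O(h^{5/4})$.

By (A.15), $\|s'\|^2\le\beta^2-\zeta_kr\theta g^2+\tilde O(h^{3/2-1/9})$. Since $rg^2/\beta=\Omega(\sqrt h)$ and the square root is concave,
$$\|s'\|\le\beta+u-c\,\zeta_k\sqrt h\qquad\text{for some }0\le u=\tilde O(h^{1/2-1/9}).$$

**Step 5: comparison with the optimum.** The two parts of Lemma A.3 give
$$\mathcal N(s')\ge e^{c\zeta_k}N(\beta+u)\ge e^{c\zeta_k-\tilde O(h^{-1/9})}N(\beta).$$
Combining this with (A.16) and decreasing $c$, we obtain
$$\mathcal E_k\ge\big(1+c\zeta_k-h^{-1/10}\big)N(\beta)\qquad\text{for every }k\ge h-L.$$
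Multiply by $\mu_k$ and sum over these levels, whose total weight is at least $1-1/h$. Comparing with (A.7) gives $\sum_{k\ge h-L}\mu_k\zeta_k=O(h^{-1/10})$. Markov's inequality proves Lemma A.7 and completes the proof of Theorem 3.1. ∎

## Appendix B. Proof of Theorem 4.1

Under the corrected loss, the model distribution is $\hat P_q(x)\propto e^{s(q,x)}$. Identity (A.1) still holds, with $D_{q\ell}=\ln(\hat P_q(q_\ell)/\pi_{k\ell})$.

Let $G=\frac12(\rho_0-\frac32)\lambda\sqrt h$, and consider
$$s(q,x)=\lambda a(q,x)+\lambda\Big(\frac h2-|x|\Big)+\mathbf 1[|x|\le|q|]\ln\pi_{|q||x|}+G\,\mathbf 1[x\in S(q)].$$
The second term depends only on $x$, so it has norm at most $h\lambda/2$. By (A.3),
$$\|s\|\le\tfrac32h\lambda+K\sqrt h\ln h+G\sqrt h\le\beta-3\sqrt h.$$

The ancestors have $e^{s(q,q_\ell)}=\pi_{k\ell}\,e^{G+h\lambda/2}$. By (A.6), the sum of $e^{s(q,x)}$ over irrelevant documents is at most $h(h+1)e^{h\lambda/2}$. Lemma A.4 with $u=1$ therefore gives a $d$-dimensional DE whose excess loss is at most $e^2h(h+1)e^{-G}=e^{-\Omega(\sqrt h)}$.

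A global minimizer does at least as well, so all but an $o(1)$ fraction of its queries have $\mathrm{KL}_q\le h^{-K}/10$. For such a query, (A.1) gives $e^{D_{q\ell}}-1-D_{q\ell}\le1/10$, and hence $e^{D_{q\ell}}>1/2$. Every ancestor thus has $\hat P_q>h^{-K}/2$, while every irrelevant document has $\hat P_q\le h^{-K}/10$. Since $\hat P_q$ is now an increasing function of the score, the query retrieves exactly $S(q)$. ∎
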